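# The Size of Completions in Modal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A completion of a modal formula is a satisfiable and complete formula, on the same variables, that implies it. We ask how large the smallest completion can be, where the size of a formula is the number of its subformulas. For **K**, every satisfiable formula has a completion of polynomial size, even when all its models are exponentially large. For **K4**, **D4**, and **S4**, the worst-case size is $2^{\Theta(n)}$, already with one variable, and for **K4** with none. Neither result needs a complexity-theoretic assumption. The bound for **K** comes from a weight on models that has a unique minimum and that small modal formulas can compute.

## 1 Introduction

A modal formula is *complete* for a logic $l$ if, in $l$, it proves or refutes each formula on its variables. By a *completion* of $\varphi$ we mean a satisfiable and complete formula that has the same variables as $\varphi$ and implies $\varphi$. We study the following question: how much larger than $\varphi$ must a completion of $\varphi$ be?

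Achilleos [3] introduced the problem of deciding whether a formula is complete. He proved that it is PSPACE-complete for **K**, **K4**, **D4**, and **S4**, and coNP-complete for the logics with Negative Introspection. He views formulas as specifications and remarks that one which fails the test may have to be refined. Our question concerns the cost of this refinement. As in [3], the size of a formula is the number of its distinct subformulas.

The obvious way to complete $\varphi$ is to choose a finite model and describe it. For the four PSPACE-complete logics this gives an exponential bound, and a formula can indeed force exponentially many non-bisimilar states. We show that these logics, which the completeness problem does not tell apart, have very different answers.

- For **K**, every satisfiable formula has a completion of polynomial size. Moreover, if $\varphi$ has at least $k$ inequivalent completions, then it has $k$ of size polynomial in $|\varphi|+\log k$ (Theorem 8).
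- For **K4**, **D4**, and **S4**, there are satisfiable one-variable formulas of size $O(n)$ all of whose completions have size at least $2^n$. For **K4**, no variables are needed (Theorem 3). This is optimal up to a constant factor in the exponent.

An example shows the difficulty for **K**. Let $\varphi$ force a binary tree whose leaves carry all strings $a\in\{0,1\}^n$, and require each leaf to carry also a string $b$ that satisfies a circuit $C(a,b)$. A completion must settle $2^n$ choices, and we know of no small circuit that finds, or even recognizes, the least $b$ for a given $a$. However, the *sum* of the least choices has only polynomially many bits, and no other way of choosing attains it. Our completions state the value of a sum of this kind.

Complete formulas are closely related to characteristic formulas, and the problem of recognizing them has been studied for further logics and equivalences in [1, 2]. Lower bounds are known for descriptions of a *given* state [10]. They do not answer our question, since a completion may choose its model. The closest work on our size measure concerns interpolants, which require exponential size in **K**, **K4**, **S4**, and many other non-tabular logics [4, 6]. Thus completions in **K** behave differently from interpolants. We know of no earlier general upper bound for completions in **K** below the exponential one, and of no superpolynomial lower bound for any of these logics.

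Several tools are borrowed. Strengthening a formula until it has one solution is the subject of Valiant and Vazirani [18]. Isolation by minimum weight is due to Mulmuley, Vazirani, and Vazirani [16], and it was applied to space-bounded computation in [17, 19]. Hashing modulo small primes comes from [12]. Our lower bound uses tree-forcing formulas in the style of Ladner [15], the replacement of variables by formulas as in [13], the deletion of an unneeded successor as in [4], and a fooling-set argument from communication complexity.

**Overview.** Section 2 gives the background. Section 3 treats Negative Introspection and the trivial cases. Section 4 proves the bounds for **K4**, **D4**, and **S4** and states the theorem for **K**, which is proved in Section 5. Section 6 discusses variations.

## 2 Background

### 2.1 Modal Logic

Formulas are built from $\bot$ and variables with $\neg$, $\wedge$, and $\Diamond$. The other connectives and $\Box$ are abbreviations. We write $P(\varphi)$ for the set of variables of $\varphi$, $sub(\varphi)$ for its set of subformulas, and $md(\varphi)$ for its modal depth. Its *size* is $|\varphi|=|sub(\varphi)|$. Translating to or from the negation normal form of [3] changes sizes by at most a constant factor. Logarithms are to base 2.

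The logics are those of [3]. The models $\mathcal M=(W,R,V)$ for **K**, **D**, and **T** are respectively arbitrary, serial, and reflexive. For **K4**, **D4**, and **S4** they are in addition transitive. Adding axiom 5, Negative Introspection, to one of these logics requires $R$ to be euclidean as well. Each logic is sound and complete for its finite models [7], and all our models are finite. We say that $u$ *sees* $v$ when $uRv$, and we let $R(u)=\{v\mid uRv\}$.

A finite set $P$ of variables is always understood, and valuations are restricted to $P$. For $S\subseteq P$ and a finite set $\Gamma$ of formulas, let
$$[S]=\bigwedge_{p\in S}p\wedge\bigwedge_{p\in P\setminus S}\neg p,\qquad \nabla\Gamma=\bigwedge_{\gamma\in\Gamma}\Diamond\gamma\wedge\Box\bigvee\Gamma .$$

### 2.2 Bisimulation and Completions

**Definition 1.** A formula $\psi$ is *complete* for $l$ if $\vdash_l\psi\to\chi$ or $\vdash_l\psi\to\neg\chi$ whenever $P(\chi)\subseteq P(\psi)$. It is a *completion* of $\varphi$ for $l$ if it is $l$-satisfiable and complete for $l$, $P(\psi)=P(\varphi)$, and $\vdash_l\psi\to\varphi$.

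The next statement follows from the Hennessy–Milner Theorem.

**Proposition 1** ([3]). *A formula $\psi$ is complete for $l$ if and only if all pointed $l$-models of $\psi$ are bisimilar modulo $P(\psi)$.*

Suppose that a formula over $P=P(\varphi)$ has exactly one pointed $l$-model up to bisimilarity modulo $P$, and that this model satisfies $\varphi$. Then the formula is a completion of $\varphi$. It must mention every variable of $P$, as otherwise we could change that variable at the distinguished state.

A model is *reduced* if no two distinct states are bisimilar. It is *rooted at* $r$ if every state is reachable from $r$ in zero or more steps. Every pointed $l$-model is bisimilar to a rooted and reduced one: take the reachable part and its quotient by bisimilarity.

### 2.3 Normal Forms

We use Fine's normal forms [11] as combinatorial objects. The sets of *forms* of depth $h$ are
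$$H_0=2^P\times\{\emptyset\},\qquad H_{h+1}=2^P\times 2^{H_h}.$$
Forms of different depths are regarded as distinct. The members of $C$ are the *children* of $(S,C)$. The forms of a state $u$ are
$$f_0(u)=(V(u),\emptyset),\qquad f_{h+1}(u)=(V(u),\{f_h(v)\mid uRv\}).$$
Unfolding $e\in H_h$ gives the *tree of* $e$, which has height at most $h$ and whose root has form $e$. The truth at $u$ of a formula of modal depth at most $h$ depends only on $f_h(u)$, so we may say that a form satisfies such a formula.

A formula *defines* $e\in H_h$ if it has modal depth at most $h$ and, in every model, holds exactly at the states $u$ with $f_h(u)=e$. If $h\ge1$ and $\chi_c$ defines $c$ for each $c\in C$, then
$$[S]\wedge\nabla\{\chi_c\mid c\in C\}\tag{1}$$
defines $(S,C)\in H_h$. It adds $O(|P|+|C|+1)$ subformulas to those of the $\chi_c$.

## 3 Negative Introspection and the Trivial Cases

If $P=\emptyset$, all serial pointed models are bisimilar. So, for **D**, **T**, **D4**, and **S4**, every satisfiable variable-free formula is its own completion. If $P\ne\emptyset$, then **D** and **T** have no satisfiable complete formulas [3], and hence no completions. With Negative Introspection, it suffices to describe a small model.

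**Proposition 2.** *If $l$ has axiom 5, then every $l$-satisfiable $\varphi$ has a completion for $l$ of size $O(|\varphi|^2)$.*

*Proof.* By [14], $\varphi$ holds at a state $r$ of an $l$-model with $O(|\varphi|)$ states. Let $W_0$ be the set of states reachable from $r$ in at least one step. Since $R$ is euclidean, $R(v)=W_0$ for all $v\in W_0$. Let $\zeta=\nabla\{[V(u)]\mid u\in W_0\}$ and
$$\psi=[V(r)]\wedge\nabla\{[V(v)]\wedge\zeta\mid rRv\}.$$
Then $\psi$ has size $O(|\varphi|^2)$ and holds at $r$. Suppose that it holds at a state $r'$ of another euclidean model, and define $W_0'$ in the same way. The pair $(r,r')$ and the pairs in $W_0\times W_0'$ with equal valuations form a bisimulation. ∎

## 4 The Size of Completions

| Logic | $P=\emptyset$ | $P\neq\emptyset$ |
|---|---|---|
| **K** | polynomial | polynomial |
| **K4** | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| **D4**, **S4** | already complete | $2^{\Theta(n)}$ |
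| **D**, **T** | already complete | no completions |
| with axiom 5 | $O(n^2)$ | $O(n^2)$ |

*Table 1: The worst-case size of the smallest completion of a satisfiable formula of size at most $n$ with variables $P$. The upper bounds are uniform in $P$, and the lower bounds hold for each fixed $P$.*

### 4.1 A Lower Bound

In this subsection, $l\in\{\mathbf{K4},\mathbf{D4},\mathbf{S4}\}$.

**Theorem 3.** *Let $l\in\{\mathbf{K4},\mathbf{D4},\mathbf{S4}\}$, and let $P$ be a finite set of variables, nonempty unless $l=\mathbf{K4}$. For every $n\ge1$ there is an $l$-satisfiable formula $\varphi_n$, with $P(\varphi_n)=P$ and $|\varphi_n|=O(n+|P|)$, such that every completion of $\varphi_n$ for $l$ has size at least $2^n$.*

We first show that a complete formula must notice when edges are added to its model or deleted from it. This is a semantic relative of the test in the CC Procedure of [3].

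**Lemma 4.** *Let $\psi$ be complete for $l$ and true at the root $r$ of a rooted, reduced $l$-model $\mathcal M=(W,R,V)$. Let $\Delta=\{\chi\mid\Diamond\chi\in sub(\psi)\}$. Suppose that $\mathcal M'=(W,R',V)$ is an $l$-model with $R'\subsetneq R$ or $R\subsetneq R'$. Then there are $u\in W$ and $\chi\in\Delta$ such that exactly one of $R(u)$ and $R'(u)$ contains a state that satisfies $\chi$ in $\mathcal M$.*

*Proof.* Otherwise, by induction, each subformula of $\psi$ holds at the same states in both models. By Proposition 1, $(\mathcal M,r)$ and $(\mathcal M',r)$ are then bisimilar. Since $\mathcal M$ is rooted, each state $u$ of $\mathcal M$ is bisimilar to a state $g(u)$ of $\mathcal M'$. Since $\mathcal M$ is reduced, $g$ is injective, and so it is a permutation of $W$. Hence $g(u)$ is the only state of $\mathcal M'$ bisimilar to $u$. The bisimulation conditions now give $uRv$ if and only if $g(u)R'g(v)$. Thus $|R|=|R'|$, a contradiction. ∎

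#### Markers

We define a model $\mathcal A$ with states $c_0,\dots,c_{6n}$, a state $o$, and *markers* $m_1,\dots,m_{6n}$.

- The state $c_i$ sees $c_j$ for $j<i$.
- The state $o$ sees itself.
- The marker $m_i$ sees itself, $o$, and $c_0,\dots,c_i$.

If $P\neq\emptyset$, we also let each $c_i$ see itself. In this case we fix $p\in P$ and make it true exactly at the $c_i$ with $i$ even, and we make all other variables false. In either case $\mathcal A$ is an $l$-model, and each of its states sees at most one marker.

The model $\mathcal A$ is reduced. If $P=\emptyset$, the longest path from $c_i$ has length $i$. If $P\neq\emptyset$, the largest number of changes of $p$ along a path from $c_i$ is $i$. So the $c_i$ are pairwise non-bisimilar. The state $o$ is the only one that neither is nor sees a state bisimilar to $c_0$. The markers are the only other states that see $o$, and they differ in which $c_j$ they see.

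**Lemma 5.** *There are formulas $\delta_v$, for the states $v$ of $\mathcal A$, with $O(n+|P|)$ subformulas in total, such that a state of a transitive model satisfies $\delta_v$ if and only if it is bisimilar to $v$.*

*Proof.* Let $I(c_0)=I(o)=\emptyset$, $I(c_{i+1})=\{c_i\}$, and $I(m_i)=\{c_i,o\}$. Define recursively
$$\eta_v=\bigvee_{w\in I(v)}(\delta_w\vee\eta_w),\qquad \kappa_v=[V(v)]\wedge\neg\eta_v\wedge\bigwedge_{w\in I(v)}\Diamond\delta_w,$$
$$\delta_v=\begin{cases}\kappa_v\wedge\Box\eta_v&\text{if $v$ does not see itself,}\\ \kappa_v\wedge\Diamond\kappa_v\wedge\Box\big(\eta_v\vee(\kappa_v\wedge\Diamond\kappa_v)\big)&\text{if it does.}\end{cases}$$
At most two valuations occur, so the size bound holds.

By induction, $\eta_v$ holds exactly at the states bisimilar to a successor of $v$ other than $v$. Since $\mathcal A$ is reduced, $v$ satisfies $\delta_v$, and so does every state bisimilar to $v$.

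Conversely, let $u$ satisfy $\delta_v$. It has the valuation of $v$. By transitivity, it sees a state bisimilar to each successor of $v$ other than $v$. If $v$ does not see itself, all successors of $u$ satisfy $\eta_v$. If $v$ sees itself, each successor of $u$ satisfies $\eta_v$ or, by transitivity, $\delta_v$. In that case at least one satisfies $\delta_v$, because $\kappa_v$ excludes $\eta_v$. So adding all pairs $(u,v)$ with $u\models\delta_v$ to bisimilarity gives a bisimulation. ∎

#### The formulas

Rename the $6n$ markers as $x_i^b$ and $y_j^b$, where $1\le i\le n$, $1\le j\le 2n$, and $b\in\{0,1\}$. Let $X_i^b=\Diamond\delta_{x_i^b}$ and $Y_j^b=\Diamond\delta_{y_j^b}$. By transitivity, if one of these formulas fails at a state, then it fails at all its successors. Define
$$\begin{aligned}
\mathit{top}&=\bigvee_v\delta_v, & \mathit{full}&=\bigwedge_{j,b}Y_j^b\wedge\bigwedge_i(X_i^0\vee X_i^1),\\
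\mathit{diff}_i&=\bigvee_b(X_i^b\wedge\neg Y_i^b), & \mathit{same}_i&=\bigvee_b(X_i^b\wedge\neg Y_i^{1-b}),\\
\mathit{off}&=\neg\mathit{top}\wedge\bigvee_i\mathit{diff}_i, & \mathit{leaf}&=\bigwedge_{i,b}\neg X_i^b\wedge\bigwedge_j(Y_j^0\leftrightarrow\neg Y_j^1),\\
A_i&=\mathit{full}\wedge\bigwedge_{i<i'\le n}(X_{i'}^0\wedge X_{i'}^1),\quad & B_j&=\mathit{off}\wedge\bigwedge_{j<j'\le2n}(Y_{j'}^0\wedge Y_{j'}^1),
\end{aligned}$$
where $A_i$ is also defined for $i=0$. Let $\theta$ be the conjunction of the following formulas, for $b\in\{0,1\}$:

- **(a)** $\neg\mathit{top}\to[\emptyset]\wedge\Diamond\delta_{c_{6n}}\wedge\Diamond\delta_o\wedge\Diamond\mathit{leaf}\wedge(\mathit{full}\vee\mathit{off}\vee\mathit{leaf})$;
- **(b)** $A_{i-1}\to\Diamond(A_i\wedge\neg X_i^b)$, for $1\le i\le n$;
- **(c)** $\mathit{full}\to\Diamond\big(B_i\wedge\mathit{diff}_i\wedge\bigwedge_{i'<i}\mathit{same}_{i'}\big)$, for $1\le i\le n$;
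- **(d)** $B_{j-1}\to\Diamond(B_j\wedge\neg Y_j^b)$, for $2\le j\le 2n$.

Let $\varphi_n=A_0\wedge\theta\wedge\Box\theta$. The conjunctions over $i'$ and $j'$ are nested and can share their subformulas, so $|\varphi_n|=O(n+|P|)$.

**Lemma 6.** *The formula $\varphi_n$ is $l$-satisfiable.*

*Proof.* For binary strings $s$ and $t$ with $|s|\le n$ and $|t|\le2n$, let
$$x[s]=\{x_i^b\mid i>|s|\text{ or }b=s_i\},\qquad y[t]=\{y_j^b\mid j>|t|\text{ or }b=t_j\}.$$
Add to $\mathcal A$ the following sets of markers as new states, with all variables false:

1. $x[s]\cup y[\varepsilon]$, where $\varepsilon$ is the empty string;
2. $x[a]\cup y[t]$, where $|a|=n$ and $t_i\ne a_i$ for some $i\le\min(n,|t|)$;
3. $y[z]$, where $|z|=2n$.

A new state $Z$ sees the new states $Z'\subseteq Z$, the markers in $Z$, and all non-markers of $\mathcal A$. This gives an $l$-model. A new state sees at least two markers, so it does not satisfy $\mathit{top}$. The three kinds of new states are therefore exactly the states that satisfy $\mathit{full}$, $\mathit{off}$, and $\mathit{leaf}$, respectively.

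On $\mathcal A$, the formula $\theta$ holds vacuously. Every new state contains one of the third kind, which gives (a). For (b), $A_{i-1}$ holds at $x[s]\cup y[\varepsilon]$ only if $|s|<i$, and we extend $s$ to a string of length $i$ that ends in $1-b$. The same argument for $t$ gives (d). For (c), extend $s$ to a string $a$ of length $n$ and use $x[a]\cup y[a_1\cdots a_{i-1}(1-a_i)]$. Thus $\varphi_n$ holds at $x[\varepsilon]\cup y[\varepsilon]$. ∎

*Proof of Theorem 3.* Let $\psi$ be a completion of $\varphi_n$, and take $\mathcal M$, $r$, and $\Delta$ as in Lemma 4. Suppose that $|\Delta|<2^n$. We derive a contradiction.

The formula $\theta$ holds everywhere in $\mathcal M$. Since $r$ satisfies $\mathit{full}$ and $\mathcal M$ is reduced, the $\mathit{top}$ states form one copy of $\mathcal A$, which is closed under successors. We identify it with $\mathcal A$. No state of $\mathcal A$ is full, off, or a leaf. By (a), every other state is of exactly one of these kinds and sees all non-markers of $\mathcal A$.

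*Step 1: the leaves.* Each leaf sees exactly the markers in $y[z]$, for some $z\in\{0,1\}^{2n}$. Call it a $z$-leaf. Its successors outside $\mathcal A$ see no marker $x_i^b$, so they are leaves, and hence $z$-leaves. By (a), it has at least one such successor, and its valuation is empty. So all $z$-leaves are bisimilar. There is thus at most one, which we call $w_z$, and it is its own only successor outside $\mathcal A$.

*Step 2: the states $u_a$.* Let $a\in\{0,1\}^n$. An *$a$-state* is a full state that sees none of the markers $x_i^{1-a_i}$. Applying (b) $n$ times from $r$ yields an $a$-state. Choose an $a$-state $u_a$ for which $\{u_a\}\cup R(u_a)$ is as small as possible, and let $C_a$ consist of $u_a$ and its full successors. These are all $a$-states. By minimality, each of them equals or sees $u_a$. Therefore,
$$R(v)=R(u_a)\quad\text{for all }v\in C_a.\tag{2}$$

Suppose that $z\in\{0,1\}^{2n}$ does not extend $a$, and let $i$ be the first position where they differ. By (c), $u_a$ sees a state that satisfies $B_i$ and fails $Y_j^{1-z_j}$ for all $j\le i$. Applying (d) repeatedly, we reach an off state that fails $Y_j^{1-z_j}$ for all $j\le2n$. By (a) it sees a leaf, which must be $w_z$.

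In particular, all the $w_z$ exist. The set $G_a=\{w_z\mid z\text{ extends }a\}$ has $2^n$ elements, and
$$G_{a'}\subseteq R(u_a)\quad\text{whenever }a'\ne a.\tag{3}$$

We also claim:
$$\text{if }v\in R(u_a)\setminus C_a\text{ sees }w\in G_a,\text{ then }v=w.\tag{4}$$
Indeed, $v$ is neither in $\mathcal A$ nor full. If it were off, it would fail some $Y_i^{a_i}$, since it fails every $X_i^{1-a_i}$. But its successor $w$ satisfies all $Y_i^{a_i}$. So $v$ is a leaf, and $v=w$ by Step 1.

*Step 3: $u_a$ misses a state of $G_a$.* Suppose that $G_a\subseteq R(u_a)$. For each $\chi\in\Delta$ that holds somewhere in $R(u_a)$, select one state there that satisfies it. As $|\Delta|<2^n$, some $w\in G_a$ is not selected. Let
$$R'=R\setminus(C_a\times\{w\}).$$
A failure of transitivity would give $uR'vR'w$ with $u\in C_a$. Then $v\ne w$ and $v\in R(u_a)\setminus C_a$, contrary to (4). No loop is removed, and the states of $C_a$ still see $o$. So $(W,R',V)$ is an $l$-model. By (2), every state of $C_a$ keeps all the selected successors. This contradicts Lemma 4.

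*Step 4: each missing edge needs its own subformula.* For each $a$, choose $g_a\in G_a\setminus R(u_a)$. Let $D_a$ consist of $u_a$ and the states that see it, and let
$$R'=R\cup(D_a\times\{g_a\}).$$
The set $D_a$ is closed under predecessors and does not contain $g_a$. Moreover, $R(g_a)\subseteq\{g_a\}\cup R(u_a)$ by Step 1. Hence $R'$ is transitive, and $(W,R',V)$ is an $l$-model.

By Lemma 4, some $\chi_a\in\Delta$ holds at $g_a$ and fails throughout $R(u)$, for some $u\in D_a$. It then fails throughout $R(u_a)\subseteq R(u)$. By (3), it fails at $g_{a'}$ for every $a'\ne a$. So the $2^n$ formulas $\chi_a$ are distinct, contrary to $|\Delta|<2^n$.

We conclude that $|\psi|\ge|\Delta|\ge2^n$. ∎

### 4.2 Upper Bounds

The usual construction of characteristic formulas (compare [5]) shows that Theorem 3 is tight.

**Proposition 7.** *For $l\in\{\mathbf{K4},\mathbf{D4},\mathbf{S4}\}$, every $l$-satisfiable $\varphi$ has a completion for $l$ of size $2^{O(|\varphi|)}$.*

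*Proof.* By transitive filtration [7], $\varphi$ holds at the root $r$ of a rooted, reduced $l$-model with $m\le2^{|\varphi|}$ states. The partitions induced by $f_0,f_1,\dots$ reach bisimilarity within $m$ steps, so the forms $f_m(u)$ are distinct. By (1), they are defined by formulas $\chi_u$ with $O(m^3+m|P|)$ subformulas in total. Let
$$\xi=\bigwedge_u\big(\chi_u\to\nabla\{\chi_v\mid uRv\}\big),\qquad\psi=\chi_r\wedge\xi\wedge\Box\xi .$$
Then $\psi$ holds at $r$. Suppose that it holds at a state $r'$ of a transitive model. Relating each $u$ to the states reachable from $r'$ that satisfy $\chi_u$ gives a bisimulation that contains $(r,r')$. ∎

For **K** the exponential cost can be avoided.

**Theorem 8.** *There is a polynomial $\pi$ such that the following hold for every $\mathbf K$-satisfiable formula $\varphi$.*

1. *$\varphi$ has a completion for $\mathbf K$ of size at most $\pi(|\varphi|)$.*
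2. *If $\varphi$ has at least $k\ge1$ pairwise inequivalent completions for $\mathbf K$, then it has $k$ such completions of size at most $\pi(|\varphi|+\log k)$.*

In particular, if $\varphi$ has exactly $k<\infty$ completions up to equivalence, then every one of them can be written within this bound. Only $2^{O(s\log s)}$ formulas of size at most $s$ have exactly the variables of $\varphi$. So the dependence on $k$ is optimal up to a polynomial.

## 5 The Proof of Theorem 8

We assign weights to certain forms, so that each type has a unique form of least weight. We then show that small formulas can compute the weights. This proves the first part. For the second, we add children to the forms of least weight.

Fix $\varphi$, $P=P(\varphi)$, and $d\ge md(\varphi)$, and let $n=|\varphi|+d+1$. All forms in this section have depth at most $d$. Each occurrence of $\mathrm{poly}$ stands for a polynomial that does not depend on these data.

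Let $\Sigma_h$ be the set of subformulas of $\varphi$ of modal depth at most $h$, so that $P\subseteq\Sigma_0$. The *type* of $e\in H_h$ is the set of formulas of $\Sigma_h$ that $e$ satisfies. We call it an $h$-type and write it as an $n$-bit string. Types of different depths are regarded as distinct. An $(h+1)$-type $t$ *allows* an $h$-type $s$ if $\chi\notin s$ whenever $\Diamond\chi\in\Sigma_{h+1}\setminus t$.

Each member of $\Sigma_{h+1}$ is a Boolean combination of variables and formulas $\Diamond\chi\in\Sigma_{h+1}$, where $\chi\in\Sigma_h$. This gives three facts.

- **(F1)** The type of a form is determined by its valuation and the set of types of its children.
- **(F2)** The children of a form of type $t$ have types allowed by $t$. Adding children of allowed types preserves the type.
- **(F3)** Every type is the type of a form with at most $n$ children: keep one witness for each true $\Diamond\chi$.

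### 5.1 Weights

Let $b_h=hn(n+2)$. We define the *regular* forms of depth $h$ and their *weights* $w(e)$, with $0\le w(e)<2^{b_h}$, by recursion. The *label* of a regular form is the pair of its type and its weight, written with $n+b_h$ bits.

For a set $T$ of at most $n$ $h$-types, list its members in increasing order, put a 1 before each, and pad the result with zeros to $n(n+1)$ bits. Call the resulting number $code(T)$. It determines $T$.

All forms of depth 0 are regular and have weight 0. A form $e\in H_{h+1}$ is regular if its children are regular and the set $\Lambda(e)$ of their labels has at most $n$ elements. In this case, with $T(e)$ the set of types of its children,
$$w(e)=2^{b_h+n}\cdot code(T(e))+\sum_{(s,\omega)\in\Lambda(e)}\omega.\tag{5}$$
The sum is less than $2^{b_h+n}$. Therefore $w(e)<2^{b_{h+1}}$, and weights are compared first by the code and then by the sum.

**Lemma 9.** *For every type $t$, there is exactly one regular form $e_t$ of type $t$ with least weight. It has at most $n$ children, and each of them is $e_s$ for some type $s$.*

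*Proof.* We use induction on the depth and write $\mu(s)=w(e_s)$. A 0-type determines its form.

Let $t$ be an $(h+1)$-type. A set $T$ of at most $n$ $h$-types is a *support* of $t$ if the form
$$e[T]=(t\cap P,\{e_s\mid s\in T\})$$
has type $t$. By (F1) and (F3), a support exists. Let $T_0$ be the support with least code. The form $e[T_0]$ is regular.

Let $e$ be any regular form of type $t$. By (F1), $T(e)$ is a support. If $T(e)\ne T_0$, then $w(e)>w(e[T_0])$. If $T(e)=T_0$, then the sum in (5) is at least $\sum_{s\in T_0}\mu(s)$. A label $(s,\omega)$ other than $(s,\mu(s))$ has $\omega>\mu(s)\ge0$. So equality holds only if $\Lambda(e)=\{(s,\mu(s))\mid s\in T_0\}$. In that case, by the induction hypothesis, each child of type $s$ is $e_s$, and $e=e[T_0]$. Thus $e_t=e[T_0]$ is as required. ∎

We call the forms $e_t$ *light*, and all other forms, regular or not, *heavy*.

### 5.2 Computing Weights with Formulas

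Since size counts distinct subformulas, a Boolean circuit can be applied to given formulas at the cost of a constant number of new subformulas per gate. Hence the output bits of a polynomial-time algorithm, run on the truth values of given formulas, are expressed by formulas with polynomially many new subformulas and no greater modal depth.

To evaluate (5), a state must read the labels of its successors. It has no spare variables with which to tell these successors apart, so we use hashing.

**Lemma 10.** *Let $\alpha_1,\dots,\alpha_\ell$ be formulas of modal depth at most $h$, where $\ell\ge1$. For a state $v$, let $\alpha(v)<2^\ell$ be the number whose bits are their truth values at $v$. There is a list of $\mathrm{poly}(n+\ell)$ formulas, of modal depth at most $h+1$ and with $\mathrm{poly}(n+\ell)$ new subformulas, that has the following property. From their truth values at any state $u$, an algorithm running in time $\mathrm{poly}(n+\ell)$ decides whether $\Lambda=\{\alpha(v)\mid uRv\}$ has at most $n$ elements and, if so, outputs $\Lambda$.*

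*Proof.* Let $Q$ be the set of the first $n^2\ell$ primes. By Chebyshev's bound, they are at most $\mathrm{poly}(n+\ell)$. For $q\in Q$ and $0\le r<q$, a circuit applied to the $\alpha_j$ gives a formula $\rho_{q,r}$ that holds at $v$ exactly when $\alpha(v)\equiv r\pmod q$. The list consists of
$$\Diamond(\rho_{q,r}\wedge\alpha_j)\quad\text{and}\quad\Diamond(\rho_{q,r}\wedge\neg\alpha_j),\qquad q\in Q,\ 0\le r<q,\ 1\le j\le\ell .$$

Call $q$ *separating* at $u$ if there are no $r$ and $j$ for which both formulas hold at $u$. This says exactly that the members of $\Lambda$ are pairwise incongruent modulo $q$. If $q$ is separating, the truth values show which residues occur and give every bit of the unique member with each such residue. So they determine $\Lambda$.

If $|\Lambda|\le n$, the product of the positive differences between members of $\Lambda$ is less than $2^{n^2\ell}$. It has fewer than $n^2\ell$ prime divisors, so some $q\in Q$ is separating.

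The algorithm looks for a separating prime. If it finds one, it recovers $\Lambda$ and counts its elements. Otherwise it reports that $|\Lambda|>n$. ∎

**Lemma 11.** *Every light form is defined by a formula of size $\mathrm{poly}(n)$.*

*Proof.* For $h\le d$ we construct a formula $reg_h$ and a list $\lambda_h$ of $n+b_h$ formulas, all of modal depth at most $h$. The formula $reg_h$ will hold at $u$ exactly when $f_h(u)$ is regular. In that case, the truth values of $\lambda_h$ at $u$ will spell the label of $f_h(u)$.

The type bits of $\lambda_h$ are the members of $\Sigma_h$, padded with $\bot$. Let $reg_0=\top$. For the step, apply Lemma 10 to $\lambda_h$. A circuit on the resulting formulas expresses that $|\Lambda|\le n$. Let $reg_{h+1}$ be its conjunction with $\Box reg_h$. Where $reg_{h+1}$ holds, $\Lambda=\Lambda(f_{h+1}(u))$, and (5) can be computed from $\Lambda$ in polynomial time. Another circuit therefore gives the weight bits of $\lambda_{h+1}$.

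As $n+b_h=O(n^3)$, each of the $d$ steps adds $\mathrm{poly}(n)$ subformulas. By Lemma 9, for an $h$-type $t$ the form $e_t$ is defined by
$$reg_h\wedge\big(\lambda_h=(t,\mu(t))\big),$$
where the equality is a conjunction of members of $\lambda_h$ and their negations. ∎

*Proof of Theorem 8(1).* Suppose that $\chi$ defines a form $e\in H_d$ that satisfies $\varphi$. The formula
$$\chi\wedge\Box^{d+1}\bot\tag{6}$$
implies $\varphi$ and holds at the root of the tree of $e$. By induction on $d$, two states that have the same form of depth $d$ and start no path of length $d+1$ are bisimilar. So (6) is a completion of $\varphi$.

Now take $d=md(\varphi)$ and a $d$-type $t$ that contains $\varphi$, and apply Lemma 11 to $e=e_t$. ∎

### 5.3 Many Completions

Let $N(t)$ be the number of forms of type $t$, and let $U(t)$ be the set of forms whose type $t$ allows. For a 0-type, $N(t)=1$ and $U(t)=\emptyset$. For $Y\subseteq U(t)$, write $e_t+Y$ for $e_t$ with the members of $Y$ added as children. By (F2), it has type $t$. Since $e_t$ has at most $n$ children, $N(t)\ge2^{|U(t)|-n}$, that is,
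$$|U(t)|\le n+\log N(t).\tag{7}$$
If $g\in U(t)$ is heavy, then by Lemma 9, $e_t+\{g\}$ is heavy and $g$ is its only heavy child.

**Lemma 12.** *Every form of type $t$ is defined by a formula of size $\mathrm{poly}(n+\log N(t))$.*

*Proof.* Let $m=n+\log N(t)$ and $U_1=U(t)$. Let $U_{i+1}$ be the union of the sets $U(s)$, where $s$ ranges over the types of members of $U_i$. Together with a form, $U_i$ contains all forms of the same type. Let $E_i$ be the set of heavy forms in $U_i$.

For $g\in E_{i+1}$, choose a type $s$ that occurs in $U_i$ with $g\in U(s)$, and send $g$ to $e_s+\{g\}\in E_i$. This map is injective, because $g$ is the only heavy child of its image. So $|E_i|\le|E_1|\le m$ by (7). Each type $s$ that occurs in some $U_i$ thus has $N(s)\le m+1$, and by (7) again, $|U(s)|\le n+m$.

Let $e$ have type $t$. By (F2), its descendants lie in the sets $U_i$. Hence $e$ and its heavy descendants are at most $1+dm$ forms, each with at most $n+m$ children. If $e$ is light, use Lemma 11. Otherwise define these forms from the bottom up by (1), each of them once, and use Lemma 11 for their light children. ∎

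**Lemma 13.** *If at least $k\ge2$ forms of depth $d$ satisfy $\varphi$, then $k$ of them are defined by formulas of size $\mathrm{poly}(n+\log k)$.*

*Proof.* If $N(t)<k$ for every $d$-type $t$ that contains $\varphi$, Lemma 12 suffices. Otherwise, choose such a type $t_0$ with $N(t_0)\ge k$. Extend it to a maximal sequence $t_0,\dots,t_j$ in which $t_i$ allows $t_{i+1}$ and every $N(t_i)$ is at least $k$. Then $j\le d$, and $t_j$ is not a 0-type. Every type $s$ allowed by $t_j$ has $N(s)<k$. By Lemma 12, every member of $U(t_j)$ has a definition of size $\mathrm{poly}(n+\log k)$.

There are $k$ forms of type $t_j$ with at most $n+\lceil\log k\rceil$ children. If $|U(t_j)|\le n+\lceil\log k\rceil$, any $k$ forms of that type will do. If not, choose $\lceil\log k\rceil$ members of $U(t_j)$ that are not children of $e_{t_j}$, and add subsets of them to $e_{t_j}$. By (1), these forms have definitions of size $\mathrm{poly}(n+\log k)$.

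We now move back along the sequence. Given distinct forms $g_1,\dots,g_k$ of type $t_{i+1}$, take the forms $e_{t_i}+\{g_1\},\dots,e_{t_i}+\{g_k\}$ of type $t_i$. At most one of $g_1,\dots,g_k$ is light, so the new forms have distinct sets of heavy children. By (1) and Lemma 11, each definition grows by $\mathrm{poly}(n)$ subformulas. After at most $d$ steps we reach $t_0$. ∎

*Proof of Theorem 8(2).* We may assume that $k\ge2$. Distinct forms of depth $d$ give inequivalent completions (6). By Lemma 13, it suffices to find $d\ge md(\varphi)$ with $d=O(|\varphi|+\log k)$ such that at least $k$ forms of depth $d$ satisfy $\varphi$. Let $m=md(\varphi)$.

If $\vdash_{\mathbf K}\varphi\to\Box^m\bot$, then a model of $\varphi$ is determined up to bisimilarity by its form of depth $m$. Inequivalent completions have non-bisimilar models, so $d=m$ works.

Otherwise, the tree of some form of depth $m$ that satisfies $\varphi$ has a leaf $v$ at distance $m$ from the root. Let $j=\lceil\log k\rceil$. For each $J\subseteq\{0,\dots,j-1\}$, form a new tree by giving $v$, for every $i\in J$, a successor that starts a path of length $i$. The root still satisfies $\varphi$. For $0\le i<j$, it satisfies $\Diamond^{m+1+i}\Box\bot$ exactly when $i\in J$. These trees give $2^j\ge k$ distinct forms of depth $d=m+j+1$. ∎

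## 6 Variations and Further Questions

### 6.1 Completeness up to Depth

In [3], a formula is *complete up to its depth* if it decides every formula on its variables of at most its own modal depth. In this weaker sense, **D** also admits small refinements.

**Corollary 14.** *For $l\in\{\mathbf K,\mathbf D\}$, every $l$-satisfiable $\varphi$ is implied by an $l$-satisfiable formula of size polynomial in $|\varphi|$ that has the same variables and modal depth and is complete up to its depth.*

*Proof.* Let $d=md(\varphi)$. For **K**, take $\varphi\wedge\chi$, where $\chi$ is the definition from Lemma 11 of a light form of depth $d$ that satisfies $\varphi$. For **D**, first replace $\varphi$ by $\varphi\wedge\bigwedge_{i<d}\Box^i\Diamond\top$. All leaves of the tree of the resulting form are at distance $d$ from the root. Adding loops at these leaves gives a serial model with the same form of depth $d$. ∎

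### 6.2 Finding a Completion

Small completions for **K** exist, but they are unlikely to be easy to find. Here formulas are represented with shared subformulas.

**Proposition 15.** *The completion in Theorem 8(1) can be computed in polynomial space. If a polynomial-time algorithm maps every $\mathbf K$-satisfiable formula to a completion of it, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* The formulas $reg_h$ and $\lambda_h$ can be built in polynomial time. To decide whether a subset $t$ of $\Sigma_{h+1}$ is a type and to compute $\mu(t)$, enumerate the candidate supports by increasing code and treat their members recursively. The recursion has depth at most $d$ and uses polynomial space at each level.

For the second claim we use a theorem of Dell, Kabanets, van Melkebeek, and Watanabe [8]. It states that $\mathrm{NP}\subseteq\mathrm{P/poly}$ if a polynomial-time algorithm maps every circuit $\alpha$ to a circuit on the same variables that implies $\alpha$ and has exactly one satisfying assignment whenever $\alpha$ is satisfiable. To obtain such an algorithm, run the assumed one, with a clock, on $\alpha\wedge\Box\bot$. Replace the outermost $\Diamond$-subformulas of its output by $\bot$, and conjoin $\alpha$. If the output is not a formula on the variables of $\alpha$, return $\alpha$. ∎

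### 6.3 Length and New Variables

Theorem 8 relies on the sharing of subformulas. If new variables are allowed, the usual abbreviation technique gives polynomial *length* as well. Let $\psi$ be the completion (6). Introduce a variable $q_\chi$ for each $\chi\in sub(\psi)$, and let $\chi^*$ be $\chi$ with its immediate subformulas replaced by their variables. The formula
$$q_\psi\wedge\bigwedge_{i\le d}\Box^i\bigwedge_{\chi\in sub(\psi)}(q_\chi\leftrightarrow\chi^*)\wedge\Box^{d+1}\bot$$
forces $q_\chi$ to agree with $\chi$ at all reachable states. It is therefore satisfiable and complete for **K**, and it implies $\varphi$.

We leave two questions open. The first is whether **K** has completions of polynomial length without new variables. The second is whether new variables allow complete refinements of polynomial size for **K4**, **D4**, or **S4**. The proof of Theorem 3 does not cover that setting, because new variables can give different states $u_a$ different copies of the same leaf. The sizes of other logical encodings are known to depend strongly on such choices of representation [9].
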